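# The Multi-Budgeted Metric Steiner Network Problem with Logarithmic Dependence on the Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-budgeted metric Steiner Network problem we seek a cheap subgraph of a complete graph on $n$ vertices that meets pairwise edge-connectivity requirements, uses no edge twice, and respects a family of linear budgets. The cost and the length function of each budget obey the triangle inequality on the whole graph, and each edge has positive length in at most $f$ budgets. The best previous guarantee in terms of $f$ is the $(f+2,f+2)$ bi-criteria bound of Stamoulis. We give a randomized polynomial time $(O(\kappa),O(\kappa+\log f))$ algorithm, where $\kappa$ is the smaller of $\lceil\log\log n\rceil$ and the number of dyadic scales occupied by the requirements. For a bounded number of scales, as in Steiner Forest or $k$-edge-connected Steiner subgraph, we obtain a deterministic $(O(1),O(\log f/\log\log f))$ algorithm. Unless **P** = **NP**, this violation is optimal up to a constant factor, already when all requirements equal 2. The main step decomposes a fractional solution into vertex-disjoint, well connected pieces while at most doubling its length in every metric.

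## 1 Introduction

A network that has to survive link failures is seldom judged by its price alone. Each operator or region that it touches may limit the resources it consumes. Such limits can be numerous even though a single link matters to few of them. We study how well they can be respected in terms of this local quantity.

In the *Steiner Network* or *Survivable Network Design* (SND) problem we are given a graph $G=(V,E)$ on $n$ vertices, costs $w:E\to\mathbb Q_{\ge0}$, and pairs $\{s_i,t_i\}$ with positive integer requirements $r_i$. We want a cheapest $H\subseteq E$ containing $r_i$ edge-disjoint $s_i$–$t_i$ paths for each $i$. Jain [15] gave a 2-approximation by iteratively rounding the cut relaxation. The *multi-budgeted* problem adds constraints
$$\ell_j(H):=\sum_{e\in H}\ell_j(e)\le L_j,\qquad j=1,\dots,m .$$
Let $E_j$ be the set of edges with $\ell_j(e)>0$. The instance has *frequency* at most $f$ if no edge lies in more than $f$ of the sets $E_j$.

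Throughout, $G$ is complete. A *metric* is a nonnegative function on $E$ that satisfies the triangle inequality on all triples of vertices; zero distances are allowed. An instance is *metric* if $w,\ell_1,\dots,\ell_m$ are all metrics. This is the form in which the assumption is used in [23, Claim 6]. Remark 1 shows that imposing it only inside each $E_j$ would not suffice for any guarantee in terms of $f$, unless **P** = **NP**.

**Definition 1 (Bi-criteria algorithm).** *Let $opt$ be the least cost of a subgraph meeting all requirements and budgets. Whenever such a subgraph exists, an $(\alpha,\beta)$ algorithm returns $H\subseteq E$ that meets all requirements and satisfies $w(H)\le\alpha\cdot opt$ and $\ell_j(H)\le\beta L_j$ for all $j$.*

### 1.1 Budgeted versions of the SND problem

Krysta [17] obtained a $(3,3)$ algorithm for one budget. Stamoulis [23] introduced the frequency parameter for this problem and stated an $(f+2,f+2)$ guarantee for metric instances. For arbitrary lengths, Laddha, Singh and Vempala [18] achieve a ratio linear in $m$.

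Better bounds are known for special requirements, also with arbitrary lengths. Chekuri, Vondrák and Zenklusen [7] obtain violation $O(\log m/\log\log m)$ for spanning trees. Taziki and Vakilian [24] recently gave an $O(\log k\log m)$ approximation for $k$-edge-connected spanning subgraphs under $m$ criteria. Bérczi, Liu, Reis and Tarnawski [4] round matroid bases with additive error $2f$ times the largest length. When the solution consists of independent choices, as in assignment problems, the Local Lemma gives violation $O(\log f/\log\log f)$; see Harris and Srinivasan [14]. None of these results covers general pairwise requirements.

### 1.2 Our Contribution

We assume $n,f\ge3$. Let $\sigma$ be the number of distinct values of $\lfloor\log_2 r_i\rfloor$, and put
$$\kappa=\min\{\sigma,\lceil\log_2\log_2 n\rceil\},\qquad \Lambda(\mu,f)=\frac{\mu+\ln f}{\ln(2+(\ln f)/\mu)}\quad(\mu\ge1).$$
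Note that $\mu\le\Lambda(\mu,f)=O(\mu+\log f)$, and that scaling $\mu$ by a constant changes $\Lambda$ by at most a constant factor.

**Theorem 1.** *Metric multi-budgeted SND with frequency at most $f$ has an $(O(\kappa),O(\Lambda(\kappa,f)))$ algorithm running in expected polynomial time. It also has a deterministic polynomial time $(O(\sigma),O(\Lambda(\sigma,f)))$ algorithm. In particular, for $\sigma=O(1)$ the guarantee is $(O(1),O(\log f/\log\log f))$.*

Compared with $(f+2,f+2)$, the cost no longer depends on $f$, and the dependence of the violation on $f$ improves exponentially. For arbitrary requirements, both factors are below $f+2$ once $f$ exceeds a constant multiple of $\kappa$, and hence once it exceeds a constant multiple of $\log\log n$. We claim no improvement for smaller $f$. We also do not treat the weighted degree bounds of [23], whose length functions need not be metrics.

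The dependence on $f$ is the best possible.

**Theorem 2.** *There is $c>0$ such that, unless **P** = **NP**, the following holds for every sufficiently large fixed $f$ and every finite $\alpha$. Metric multi-budgeted SND with frequency at most $f$ has no deterministic polynomial time $(\alpha,\,c\log f/\log\log f)$ algorithm, even if all $r_i=2$.*

The proof of Theorem 1 uses no result of [23] and has three ingredients.

1. A decomposition of fractional solutions that works for all metrics at once (Theorem 3). Peeling off a minimal set with a small cut is familiar from Steiner forest packing [6, 19]. We add a minimum-cost flow step that separates the capacity used inside the set from the capacity needed to pass through it.
2. A way to remove parallel edges, again for all metrics at once (Lemma 2). It builds on the parsimonious property of Goemans and Bertsimas [12] and on the stars around terminals used by Cheriyan and Vetta [8]. See also [5] for simple graphs with one metric cost.
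3. A rounding procedure for matroid bases (Lemma 3). It adapts the spectral potential of Guo, Fang and Lu [13], following Bansal's exposition [2], and walks inside faces of a base polytope as in [3].

### 1.3 Applications

**Overlapping zones.** Suppose the sites are covered by zones $V_1,\dots,V_m$, each site lies in at most $d$ zones, and at most $L_j$ links may leave zone $V_j$. The indicator of a cut is a metric, so for metric costs Theorem 1 applies with $f=2d$, however many zones there are.

**Several scenarios.** Suppose one network must be short under each of $m$ distance functions. Here we may take $f=m$. For $k$-edge-connected subgraphs, spanning or not, the violation is $O(\log m/\log\log m)$, independently of $k$.

## 2 Decomposition of Fractional Solutions

We view $x\in\mathbb Q^E_{\ge0}$ as a capacitated graph, and an integral $x$ as a multigraph. We write $\ell(x)=\sum_e\ell(e)x_e$, $\delta(S)$ for the edges with exactly one end in $S$, and $x(A,B)$ for the capacity between disjoint sets $A,B$. The minimum capacity of a cut separating $u$ and $v$ is $\lambda_x(u,v)$. Decomposing a maximum flow into paths shows that, for every metric $\ell$,
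$$\lambda_x(u,v)\,\ell(uv)\le\ell(x).\tag{1}$$

Our relaxation is the polytope
$$\mathcal P=\Big\{x\in[0,1]^E:\ \lambda_x(s_i,t_i)\ge r_i\ \ \forall i,\quad \ell_j(x)\le L_j\ \ \forall j,\quad x_e=0\text{ if }\ell_j(e)>L_j\text{ for some }j\Big\}.$$
It contains every feasible solution, and we can optimize over it in polynomial time.

**Definition 2.** *A **splitting** at $v$ moves some amount of capacity from each of $av$ and $vb$ to $ab$. If $a=b$, twice that amount is removed from $av$ and the resulting loop is discarded.*

A splitting increases neither a degree nor the length in any metric. We use Mader's theorem [20] in its capacitated algorithmic form [11].

**Lemma 1.** *Given $x$ and $v$, one can isolate $v$ by splittings at $v$, in polynomial time, while preserving $\lambda_x(a,b)$ for all $a,b\ne v$. If $x$ is integral with even degrees, so is the result.*

**Theorem 3.** *Given $x\in\mathbb Q^E_{\ge0}$ and $\theta>0$, one can find in polynomial time a partition of $V$ and a vector $z\ge0$, supported on edges inside the parts, such that:*

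1. *$\ell(z)\le2\ell(x)$ for every metric $\ell$;*
2. *$\lambda_z(u,v)\ge\theta/4$ for all distinct $u,v$ in the same part;*
3. *$\lambda_z(u,v)\ge\lambda_x(u,v)-7\theta$ for all distinct $u,v\in V$.*

*Proof.* We use induction on $|V|$, the empty case being trivial. Write $d(A)=x(\delta(A))$. Let $S$ be an inclusion-minimal nonempty set with $d(S)\le\theta$. It exists since $d(V)=0$, and it can be found by minimum cut computations. Every nonempty proper subset of $S$ has cut value greater than $\theta$.

Fix $\rho\in S$, and give each $v\in S$ the supply $\beta_v=x(\{v\},V\setminus S)$. The total supply is $d(S)\le\theta$.

**Claim 1.** *One can find a flow $\varphi$ inside $S$ that sends all supplies to $\rho$ with $|\varphi_e|\le x_e$, and a partition of $S$ into sets $Y$ with $d(Y)\le5\theta$, such that $|\varphi_e|\le x_e/2$ whenever $e$ lies inside one of the sets $Y$.*

*Proof of Claim.* For nonempty $A\subseteq S\setminus\{\rho\}$, minimality gives
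$$d(S)\le d(S\setminus A)=d(S)-\beta(A)+x(A,S\setminus A).$$
Thus $x(A,S\setminus A)\ge\beta(A)$, and the supplies can be routed within the capacities $x$.

Replace each edge $e$ inside $S$ by two arcs in each direction. All four have capacity $x_e/2$, and in each direction one has price 0 and the other price 1. Take a minimum-price flow, let $\varphi$ be its net value on the edges, and let $\pi$ be optimal dual potentials. By complementary slackness, an arc $u\to v$ is saturated if $\pi_u-\pi_v$ exceeds its price, and empty if $\pi_u-\pi_v$ is below its price. Hence:

- if $\pi_u=\pi_v$, then $|\varphi_{uv}|\le x_{uv}/2$;
- if $\pi_u>\pi_v$, then the net flow from $u$ to $v$ is at least $x_{uv}/2$.

The net flow out of a set $A=\{v\in S:\pi_v\ge a\}$ is at most $\theta$, so $x(A,S\setminus A)\le2\theta$. Partition $S$ into the level sets of $\pi$. Each level set $Y$ is a difference of two such sets $A$, so $d(Y)\le2\theta+2\theta+d(S)\le5\theta$. $\square$

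We refine each $Y$. As long as the graph induced by one of its pieces has a cut of capacity less than $\theta/4$, we divide that piece along the cut. If $Y$ has been divided into $p\ge2$ pieces, each is a proper subset of $S$. Summing their cut values gives
$$p\theta<5\theta+2(p-1)\theta/4 ,$$
so $p\le8$. Every final piece $X$ therefore has $d(X)\le5\theta+7\theta/4\le7\theta$. These pieces become parts of our partition. Let $z^S$ equal $x$ inside them and zero elsewhere. Property 2 holds for these parts by construction.

Let $x^S$ be the restriction of $x$ to the edges inside $S$, and obtain $x'$ from $x$ by contracting $S$ into the vertex $\rho$. For every metric $\ell$, the triangle inequality and Claim 1 give
$$\ell(x')\le\ell(x)-\ell(x^S)+\sum_{v\in S\setminus\{\rho\}}\beta_v\ell(v\rho),$$
$$\sum_{v\in S\setminus\{\rho\}}\beta_v\ell(v\rho)\le\sum_e\ell(e)|\varphi_e|\le\ell(x^S)-\tfrac12\ell(z^S).$$
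Consequently
$$\ell(z^S)+2\ell(x')\le2\ell(x).\tag{2}$$

Isolate $\rho$ in $x'$ by Lemma 1, apply the induction hypothesis on $V\setminus S$, and add $z^S$ to the resulting vector. Property 1 follows from (2).

It remains to check Property 3. For $u,v\notin S$ it follows by induction, since neither the contraction nor Lemma 1 lowers their connectivity. Otherwise let $u$ lie in a piece $X\subseteq S$. If $v\notin X$, then $\lambda_x(u,v)\le d(X)\le7\theta$. If $v\in X$, then every $A\subset X$ separating $u$ from $v$ has
$$z(A,X\setminus A)\ge d(A)-d(X)\ge\lambda_x(u,v)-7\theta .$$

There are at most $n$ rounds, and each at most doubles the common denominator of the capacities. The running time is therefore polynomial. $\square$

## 3 An $(O(\kappa),O(\Lambda(\kappa,f)))$ Bi-criteria Algorithm

We group the pairs into $O(\kappa)$ bands of similar requirement. For each band we find a multigraph and a family of stars, and then turn them into a simple graph. Below, $k_0$ and $C\ge k_0$ are sufficiently large absolute constants.

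### 3.1 Removing parallel edges

**Definition 3.** *A **band** is a set of pairs with integer parameters $k$ and $b$, of one of two types.*

- *It is **narrow** if its requirements lie in $[k,2k]$, and all equal $k$ when $k\le k_0$. Then $b=6k$.*
- *It is **wide** if $k\ge(C\ln n)^{20}$ and its requirements lie in $[k,k^{1.05}]$. Then $b=\lfloor k^{0.95}\rfloor$.*

*For an endpoint (**terminal**) $v$ of the band, $r(v)$ is the largest requirement of the band at $v$. A **skeleton** consists of a multigraph $M$ on $V$ with $\lambda_M(s_i,t_i)\ge\lceil r_i/b\rceil$ for all pairs of the band, and a star $D_v\subseteq\delta(v)$ of $r(v)$ distinct edges for each terminal $v$. Its $\ell$-length is $b\,\ell(M)+\sum_v\ell(D_v)$.*

**Lemma 2.** *From a skeleton one can construct $H\subseteq E$ meeting the requirements of the band, such that for every metric $\ell$ the value $\ell(H)$ is at most an absolute constant times the $\ell$-length of the skeleton. This takes deterministic polynomial time for narrow bands and expected polynomial time for wide bands.*

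*Proof.* We first reduce the degrees, as in [12]. Put $q(v)=\lceil r(v)/b\rceil$ for terminals and $q(v)=0$ otherwise. For terminals, $b\,q(v)\le6r(v)$. Double $M$. For each vertex $v$ in turn, attach a twin at distance zero by $2q(v)$ parallel edges, isolate $v$ by Lemma 1, and let the twin replace $v$. The new multigraph, still called $M$, has at most twice the original length, and
$$\deg_M(v)\le2q(v),\qquad\lambda_M(s_i,t_i)\ge2\lceil r_i/b\rceil .$$
Let $N_v$ be the set of the $r(v)$ neighbors of $v$ in $D_v$.

Suppose $k\le k_0$. For each edge $uv$ of $M$, put into $H$ the clique on $\{u,v\}\cup N_u\cup N_v$. It has at least $k+1$ vertices, so it makes $u$ and $v$ $k$-edge-connected. The requirements follow by transitivity. The clique has $O(1)$ edges, each of length at most $\ell(uv)+\ell(D_u)+\ell(D_v)$, and $M$ has degrees at most 2. This gives the length bound.

Now let $k>k_0$. We build an auxiliary simple graph on disjoint *clouds* $C_v$, one for each terminal, with $|C_v|=r(v)$.

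- For each edge $uv$ of $M$, counted with multiplicity, add a *bundle* of $b$ edges between $C_u$ and $C_v$. The cloud $C_v$ receives at most $12|C_v|$ bundle edges in total. We can therefore insert the edges one by one, joining a vertex of $C_u$ of current degree at most 12 to a non-neighbor in $C_v$ of current degree at most 24. (At least half of $C_v$ has degree at most 24.) Each vertex ends up in at most 25 bundle edges.
- On each cloud place a constant-degree expander in which every set $A$ of at most half the vertices has at least $25|A|$ outgoing edges. Such graphs can be constructed for every sufficiently large size [1].

Choose bijections $C_v\to N_v$, arbitrarily for a narrow band, and independently and uniformly for a wide band. Let $H$ consist of the stars and the images of the auxiliary edges, with loops and repetitions removed. Charge the image of an expander edge to two star edges, and the image of a bundle edge to two star edges and its edge of $M$. The auxiliary graph has bounded degree, so
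$$\ell(H)\le b\,\ell(M)+O(1)\sum_v\ell(D_v).$$

Consider a pair $\{s,t\}$ with requirement $r$ and a set $S$ with $s\in S$, $t\notin S$. Through the bijections, $S$ divides each cloud into two parts. Assign each terminal $v$ to the side holding the majority of $C_v$, breaking ties arbitrarily, and let $A_v\subseteq C_v$ be the part on the other side.

If $s$ is assigned to $V\setminus S$, its star and its expander give at least $|N_s\setminus S|+25|N_s\cap S|\ge r$ distinct edges of $\delta(S)$. The same argument applies if $t$ is assigned to $S$. So assume neither happens, and put $q=\lceil r/b\rceil$. Then at least $2q$ edges of $M$ join terminals assigned to opposite sides.

**Case 1: the band is narrow.** Take one such edge $uv$. At least $b-25(|A_u|+|A_v|)$ edges of its bundle join the two majorities. The two expanders have at least $25|A_u|$ and $25|A_v|$ crossing edges. One of these three groups thus has at least $b/3\ge r$ edges. Each group maps injectively into $\delta(S)$; for the first group this holds because the two majorities map to opposite sides.

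**Case 2: the band is wide.** Take $2q$ such edges. By the same count, their bundles and the at most $4q$ expanders at their ends together contain at least $2qb\ge2r$ crossing edges. We must bound the number of *collisions*, that is, pairs of distinct auxiliary edges with the same non-loop image.

Fix at most four clouds, and let $Z$ count the collisions among the $O(k^{1.05})$ edges they span. Two adjacent edges collide with probability $O(1/k)$, and two disjoint edges with probability $O(1/k^2)$. Hence $\mathbb E Z=O(k^{0.1})$. An edge of $G$ has at most 16 preimages in these clouds, so a transposition in one bijection changes $Z$ by $O(1)$. Exposing the $O(k^{1.05})$ values of the bijections one at a time, Azuma's inequality gives
$$\Pr[Z>k^{0.7}]\le\exp(-\Omega(k^{0.35}))\le n^{-5}.$$
With probability at least $1-1/n$, we thus have $Z\le k^{0.7}$ for every choice of at most four clouds. This event does not depend on $S$ and can be tested, so we resample until it holds.

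Our crossing edges lie in at most $6q=O(k^{0.1})$ bundles and expanders, any two of which involve at most four clouds. They therefore have at least $2r-(6q)^2k^{0.7}=2r-O(k^{0.9})\ge r$ distinct images. $\square$

### 3.2 Rounding a fractional base

We select the stars of all bands and the multigraphs of the narrow bands together, as a base of one matroid. In the next proof, the row classes, the matrix $W$ and the dimension count follow [13, 2]. We use a logarithmic row function, which yields the denominator of $\Lambda$, and a resolvent in place of the top eigenvalue.

**Lemma 3.** *Let $y$ lie in the base polytope of a matroid on $\nu$ elements with costs $w$. Let $A\in[0,1]^{m\times\nu}$ have column sums at most $f$, and suppose $(Ay)_j\le\mu$ for all $j$, where $\mu\ge1$. One can find in deterministic polynomial time a base $B$ with $w(B)\le w^Ty$ and $\sum_{e\in B}A_{je}=O(\Lambda(\mu,f))$ for all $j$.*

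*Proof.* We move $y$ in small steps inside the minimal face that contains it. Let $F=\{e:0<y_e<1\}$ and $p=|F|$. Let $a_j$ be row $j$ restricted to $F$, and $|a_j|$ the sum of its entries. Call the row *large* if $|a_j|>40f$, *small* if $|a_j|<40$, and *medium* otherwise.

Put $\tau=\ln(2+(\ln f)/\mu)$ and $\gamma=1/(1600f^2)$. Summing over all $\nu$ elements, define
$$Y_j=\sum_e\ln\big(1+y_e(\exp(\tau A_{je})-1)\big),\qquad \omega_j=\gamma\exp\Big(\frac{Y_j-\mu(e^\tau-1)}{100}\Big).$$
The function $Y_j$ is concave. If $g_j\in\mathbb R^F$ is its gradient, its Hessian is diagonal with entries $-g_{je}^2$. Concavity and $\ln(1+s)\le s$ give
$$\tau(Ay)_j\le Y_j\le(e^\tau-1)(Ay)_j.\tag{3}$$
A medium row is *dangerous* if $\omega_j\ge1$. Our potential is
$$\Phi=\mathbf 1^T(I-W)^{-1}\mathbf 1,\qquad W=\sum_{j\text{ medium}}\omega_ja_ja_j^T+40f\gamma\sum_{j\text{ large}}\operatorname{diag}(a_j),$$
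and we will maintain $W\prec I$.

The value $(Ay)_j$ will stay constant while row $j$ is large. So when a row first is medium, (3) gives $\omega_j\le\gamma$, and Cauchy–Schwarz gives
$$\omega_ja_ja_j^T\preceq40f\gamma\operatorname{diag}(a_j).\tag{4}$$
Initially, then, $W\preceq I/40$ and $\Phi\le2\nu$. When elements leave $F$, we pass to a principal submatrix and reclassify the rows. By (4), reclassification can only decrease $W$ in the semidefinite order. Neither operation increases $\Phi$, because $\Phi=\max_u\,(2\cdot\mathbf 1^Tu-u^T(I-W)u)$.

**Claim 2.** *If $W\prec I$ and $p\ge40$, there is a unit vector $h\in\mathbb R^F$ such that:*

1. *$h$ is parallel to the minimal face containing $y$, and orthogonal to $w$ and to all large rows;*
2. *$h$ is orthogonal to $y$, to $\nabla\Phi$, and to $g_j$ for every dangerous row $j$;*
3. *$h^T(\nabla^2\Phi)h\le0$.*

*Proof of Claim.* The tight rank constraints are spanned by those of a chain [22]. The difference of two consecutive sets in the chain has integral $y$-value, so it contains either no element of $F$ or at least two. The face therefore has dimension at least $p/2$.

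There are at most $p/40$ large rows. Since
$$\sum_{j\text{ medium}}\omega_j|a_j|^2\le\mathbf 1^TW\mathbf 1\le p,$$
there are at most $p/1600$ dangerous rows. A medium row has $\|a_j\|_2^2\le|a_j|\le|a_j|^2/40$, so $\operatorname{tr}W\le p/40+p/40$. Thus at most $p/10$ eigenvalues of $W$ exceed $1/2$.

Let $u=(I-W)^{-1}\mathbf 1$ and $\Gamma=\sum_{j\text{ medium}}\omega_j(a_j^Tu)^2g_jg_j^T$, and let $\Delta$ be the diagonal part of $\Gamma$. With primes denoting derivatives along $h$,
$$\Phi''=u^TW''u+2(W'u)^T(I-W)^{-1}W'u,\qquad u^TW''u=\frac{h^T\Gamma h-100\,h^T\Delta h}{100^2}.$$
Moreover $W'u=\sum_j\xi_j\sqrt{\omega_j}\,a_j$, summed over medium rows, where $\xi_j=\sqrt{\omega_j}\,(a_j^Tu)(g_j^Th)/100$. These rows satisfy $\sum_j\omega_ja_ja_j^T\preceq I$, so
$$\|W'u\|^2\le\|\xi\|^2=h^T\Gamma h/100^2.$$
Require $W'u$ to be orthogonal to the eigenvectors of $W$ with eigenvalue above $1/2$. These are at most $p/10$ linear conditions on $h$, and under them
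$$\Phi''\le(5\,h^T\Gamma h-100\,h^T\Delta h)/100^2 .$$

A zero diagonal entry of $\Gamma$ lies in a zero row and column. On the remaining coordinates, $\Delta^{-1/2}\Gamma\Delta^{-1/2}$ is positive semidefinite with trace at most $p$. So at most $p/20$ further linear conditions ensure $h^T\Gamma h\le20\,h^T\Delta h$, and hence $\Phi''\le0$. Inside the face we have imposed at most
$$\frac p{40}+\frac p{1600}+\frac p{10}+\frac p{20}+3<\frac p2$$
conditions, so a unit vector $h$ exists. $\square$

While $p\ge40$, move along $h$ by a distance $\varepsilon$, stopping early at the boundary of the face. A full step raises $\|y\|^2$ by $\varepsilon^2$, and a shortened step lowers the dimension of the face. So there are at most $\nu/\varepsilon^2+\nu$ steps.

We claim that for a suitable $\varepsilon=1/\mathrm{poly}(\nu,m,f)$ we always have $W\prec I$, $\Phi\le3\nu$, and $\omega_j\le2$ for every row that is not small. Suppose this holds before a step. Since $W$ has nonnegative entries, it has a nonnegative unit top eigenvector, whose inner product with $\mathbf 1$ is at least 1. Hence $\Phi\ge1/(1-\|W\|)$, that is, $\|W\|\le1-1/(3\nu)$.

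Also $0\le g_{je}\le e^\tau-1\le1+\ln f$. For small $\varepsilon$ we thus have $\|W\|\le1-1/(6\nu)$ throughout the step, and the first three derivatives of $\Phi$ are bounded there by a polynomial $P$ in $\nu,m,f$. By Claim 2 the step raises $\Phi$ by at most $P\varepsilon^3$. Over all steps this sums to at most $2P\nu\varepsilon\le\nu$.

The weight $\omega_j$ of a dangerous row does not increase, by concavity of $Y_j$ and $g_j^Th=0$. Any other medium row has weight at most $3/2$ after the step, and large rows have weight at most $\gamma$. This proves the invariants.

By (3), up to and including the moment when it becomes small, every row satisfies
$$(Ay)_j\le\frac{\mu(e^\tau-1)+100\ln(2/\gamma)}{\tau}=O(\Lambda(\mu,f)).$$
Afterwards it gains less than 40. Once $p<40$ all rows are small, and we return a cheapest vertex of the current face. The walk preserves $w^Ty$, so the cost bound holds.

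Finally, polynomial precision suffices. Faces and boundary points are computed by submodular minimization. Condition 1 defines a rational subspace that changes only with the face. On this subspace consider the form $h^T(\nabla^2\Phi)h+\varepsilon^{-5}\sum_v(v^Th)^2$, where $v$ runs over the vectors in condition 2. By Claim 2 its least eigenvalue is at most 0. An approximate eigenvector computation gives a nearly unit vector $h$, on a fixed rational grid in the subspace, at which the form is at most $\varepsilon$. This $h$ satisfies condition 1 exactly, condition 2 up to $\varepsilon^2$, and condition 3 up to $\varepsilon$. The resulting errors are $O(\varepsilon^3)$ per step and $O(\nu\varepsilon)$ in total, which the estimates above absorb. $\square$

### 3.3 The algorithm

---

**Algorithm 1** Rounding algorithm for metric multi-budgeted SND

**Input:** A feasible metric instance.

**Output:** A set $H\subseteq E$ meeting all connectivity requirements.

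1. Compute $x\in\mathcal P$ of minimum cost, and partition the pairs into bands.
2. For each band, apply Theorem 3 to $x$ with $\theta=k/14$, obtaining a vector $z$.
3. Select the stars of all bands and the multigraphs of all narrow bands by one application of Lemma 3.
4. For each wide band, obtain $M$ by rounding the coordinates of $4z/b$ up or down independently, preserving expectations.
5. Apply Lemma 2 to every skeleton and **return** the union of the results.

---

*Proof of Theorem 1.* We may discard budgets with $E_j=\emptyset$, so $m\le fn^2$. We have $w(x)\le opt$, and feasibility implies $r_i<n$.

**The bands.** Repeatedly take the smallest unassigned requirement $k$ and form the largest possible band with this parameter. Make it wide if $k\ge(C\ln n)^{20}$ and narrow otherwise. At most $k_0$ bands have $k\le k_0$. Beyond these, successive parameters at least double, so there are $O(\sigma)$ bands in total and $O(\log\log n)$ narrow ones. The logarithms of successive wide parameters grow by a factor of at least $1.05$, so there are also $O(\log\log n)$ wide bands. Hence there are $O(\kappa)$ bands.

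By Theorem 3 and (1), the vector $z$ of a band satisfies
$$\lambda_z(s_i,t_i)\ge\frac{r_i}2,\qquad \ell(z)\le2\ell(x),\qquad \ell(e)\le\frac{112}{k}\,\ell(x)\ \text{ whenever }z_e>0,\tag{5}$$
for all pairs of the band and all metrics $\ell$. Each part is $k/56$-edge-connected, and each pair of the band lies within one part.

If $L_j=0$, all edges in the supports of $x$ and $z$ have $\ell_j$-length zero. Then so do the skeletons and the output, and we ignore such budgets below.

**Step 3.** For each band and each of its terminals $v$, take the uniform matroid of rank $r(v)$ on the edges of $\delta(v)$ in the support of $x$. Since $x(\delta(v))\ge r(v)$ and $x\le1$, scaling down $x$ on these edges gives a point of its base polytope. For one band, these points have total $\ell$-length at most $2\ell(x)$. Each element has $\ell_j$-length at most $L_j$, by the definition of $\mathcal P$.

For each narrow band, take also the graphic matroid of the support of $z$, and multiply the costs and lengths of its elements by $b$. Any base spans every part, so it can serve as $M$. The vector $(112/k)z$ is 2-edge-connected on each part. By the Nash-Williams–Tutte theorem it dominates a point of the base polytope, which can be found in polynomial time [22]. By (5) and $b=6k$, this point has length $O(\ell(x))$, and each element has $\ell_j$-length at most $672L_j$.

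Form the direct sum of all these matroids, on disjoint copies of the edges. Let $A_{je}$ be the $\ell_j$-length of element $e$ divided by $672L_j$. The entries lie in $[0,1]$, each column has at most $f$ nonzero entries, and each row has fractional value at most $\mu=O(\kappa)$. Lemma 3 returns stars and multigraphs of total cost $O(\kappa)\,w(x)$ and total $\ell_j$-length $O(\Lambda(\kappa,f))L_j$.

**Step 4.** We use Karger's sampling argument [16]. In a wide band, each part with at least two vertices has minimum cut $c_0\ge k^{0.05}/14\ge(C/14)\ln n$ under $4z/b$. For every integer $a\ge1$, at most $n^{2a}$ of its cuts have value at most $ac_0$ [16]. By the Chernoff bound, the probability that some cut of the part receives less than half its expectation is at most
$$\sum_{a\ge1}n^{2(a+1)}e^{-ac_0/8}\le n^{-4}.$$
If this happens in no part, then (5) gives $\lambda_M(s_i,t_i)\ge r_i/b$, and so $\lambda_M(s_i,t_i)\ge\lceil r_i/b\rceil$.

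Let $X_j$ be the sum of $b\,\ell_j(M)/L_j$ over the wide bands. By (5), it is a sum of independent nonnegative variables, each at most $112b/k\le1/\ln n$. Its mean is $O(\kappa)$, and we may assume that it is at most $\mu$. With $\tau$ as in Lemma 3,
$$\mathbb E\exp(\tau X_j\ln n)\le\exp\big(\mu(e^\tau-1)\ln n\big).$$
Except with probability $n^{-\ln f-4}\le1/(fn^4)$, we therefore have
$$X_j\le\frac{\mu(e^\tau-1)+\ln f+4}{\tau}=O(\Lambda(\kappa,f)).$$
By Markov's inequality, the sum of $b\,w(M)$ over the wide bands is $O(\kappa)\,w(x)$ with probability at least $3/4$. By a union bound, the connectivity, length and cost conditions hold together with probability at least $1/2$. They can be tested, and we repeat Step 4 until they hold.

**Step 5.** The skeletons have total cost $O(\kappa)\,opt$ and total $\ell_j$-length $O(\Lambda(\kappa,f))L_j$. By Lemma 2, the output meets all requirements and obeys the same bounds up to a constant factor.

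For the deterministic statement, use only narrow bands. There are $O(\sigma)$ of them, and no random choice is made. $\square$

## 4 A Matching Lower Bound

The reduction is in the spirit of those for congestion minimization [9]: a budget is overloaded when many inconsistent labels are chosen.

A *Label Cover* instance consists of a bipartite graph with sides $U,U'$, label sets $\Sigma,\Sigma'$, and a projection $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling satisfies $uv$ if the label of $u$ projects to the label of $v$. Parallel repetition [21], applied to 3SAT-5 [10], gives the following. For each integer $g\ge2$, it is **NP**-hard to distinguish instances in which all edges can be satisfied from those in which at most a $1/g$ fraction can, even when degrees and label sets have size $g^{O(1)}$.

*Proof of Theorem 2.* For each $u\in U$, create a cluster consisting of a pair $s_u,t_u$ with requirement 2 and a vertex $(u,a)$ for each $a\in\Sigma$. Edges inside clusters cost 0, and all others cost 1.

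Consider any $v\in U'$, any $g$ distinct neighbors $u_1,\dots,u_g$ of $v$, and any labels $a_1,\dots,a_g$ whose projections $\pi_{u_iv}(a_i)$ are pairwise different. For each such choice, create a budget $j$ with
$$V_j=\{(u_1,a_1),\dots,(u_g,a_g)\},\qquad \ell_j=\text{the indicator of }\delta(V_j),\qquad L_j=2 .$$
The instance is metric and has polynomial size for fixed $g$. Each vertex lies in $g^{O(g)}$ sets $V_j$, so the frequency is $g^{O(g)}$. It is at most $f$ for some $g=\Omega(\log f/\log\log f)$.

Suppose a labeling satisfies all edges, and let $a_u$ be the label of $u$. Take the triangle on $s_u,t_u,(u,a_u)$ in each cluster. This meets the requirements at cost 0. The labels around any $v$ have a common projection, so each $V_j$ contains at most one vertex of these triangles. All budgets are respected.

Now suppose at most a $1/g$ fraction of the edges can be satisfied, and let $H$ meet the requirements at cost 0. In each cluster, $H$ contains an $s_u$–$t_u$ path with an inner vertex; choose such a vertex $(u,a_u)$. If every $v$ saw fewer than $g$ different projections of these labels, giving $v$ the most frequent one would satisfy more than a $1/g$ fraction of the edges. So some $V_j$ consists of $g$ chosen vertices. They lie in different clusters, and each has two edges of $H$ inside its cluster. Hence $\ell_j(H)\ge2g=gL_j$.

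In the first case an $(\alpha,\beta)$ algorithm must return a solution of cost 0. If $\beta<g$, it therefore distinguishes the two cases. $\square$

**Remark 1.** The same construction explains our form of the metric assumption. Join $s_u$ to $t_u$ by internally disjoint paths, one for each label $a$. The path for $a$ has two edges that lie in no budget and, for each $V_j\ni(u,a)$, one edge of length 1 in budget $j$ only. Put all remaining edges of the complete graph into one extra budget, with unit lengths and bound $1/g$. Set the costs to 0, and the requirements and the other bounds to 1. Now the frequency is 1 and every $\ell_j$ is constant on $E_j$, yet the argument above gives a gap of $g$ for every constant $g$.

## 5 Conclusions

For metric multi-budgeted SND whose requirements occupy a bounded number of dyadic scales, we obtained a constant cost factor with budget violation $O(\log f/\log\log f)$. Unless **P** = **NP**, this violation is optimal for that class up to a constant factor. For arbitrary requirements our guarantee is $(O(\log\log n),O(\log f+\log\log n))$.

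We do not know whether the $\log\log n$ terms can be removed, or whether the cost factor can be lowered to Jain's 2. Our lower bound uses requirement 2 and the absence of parallel edges, so a smaller violation may be possible for Steiner Forest.
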